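# The Limits of Gap-Based Learning: An Exact Test for Two Players and Undecidability for Three

Claude

*Autonomous unpublished manuscript*

**Abstract.** Auctions have many weak equilibria, at which some bidder has an unused best response, or *substitute*. Galgana, Golrezaei, and Teng introduced gap-based algorithms (GBAs) and gave a payoff condition under which substitutes prevent forgiving GBAs from converging to such an equilibrium. We ask whether any payoff condition identifies exactly the pure equilibria that these algorithms can reach. With two players, one does: a pure equilibrium is a limit of forgiving GBAs if and only if a matrix game among the substitutes has positive value. With more players, the sign of this value settles last-iterate convergence whenever it is nonzero.

With three players, no exact test exists. It is undecidable whether a given pure equilibrium of a finite game with rational payoffs is a limit of GBA dynamics. This remains true under the promise that either Hedge reaches the equilibrium when its weights may be perturbed by one percent, or no GBA dynamics reach it from any prior. Even with 45 actions per player, the games in which the equilibrium can be reached do not form a semialgebraic set.

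**Key words:** gap-based learning; learning in games; equilibrium selection; undecidability

## 1. Introduction

A bidder in an auction can often change a losing bid, or a winning bid that sets no price, at no cost. To predict which equilibrium learning algorithms select, we must therefore understand how they treat ties. Three answers are available.

1. **Mean-based algorithms** [5] select nothing. Follow-the-leader stays at any pure Nash equilibrium (PNE) that its prior favors.
2. **Regularized learning** is asymptotically stable only at strict equilibria [8, 16]. This criterion does not distinguish one weak equilibrium from another.
3. **GBAs** [7] must keep exploring actions that are nearly optimal in hindsight. Forgiving GBAs cannot converge to a PNE if some substitute does at least as well as the equilibrium action against all opposing best responses [7, Theorem 4].

The third criterion excludes the positive-revenue PNEs of a broad class of uniform-price auctions. Its authors note that it is silent at some weak equilibria. Their general results only rule limits out, which raises the following question:

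*Is there a static solution concept that describes exactly which pure equilibria gap-based learners can reach?*

### 1.1. Contributions

**Contribution 1: An exact test for two players.** We define the *stay value* of a PNE, which one linear program computes. In two-player and polymatrix games, a PNE is a limit of forgiving GBAs exactly when its stay value is positive (Corollary 1). In every finite game, a nonzero stay value decides whether last-iterate convergence is possible (Theorem 1).

**Contribution 2: Undecidability for three players.** Our main result is that no algorithm decides whether a PNE of a three-player game is a limit of GBA dynamics (Theorem 3). For games of one fixed size, no first-order formula in the payoffs describes the answer either (Corollary 2).

**Contribution 3: The role of forgiveness.** We also characterize the pure two-player limits of arbitrary GBAs (Proposition 1). The characterization shows that the uniform-price theorem of [7] fails without forgiveness.

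### 1.2. Related work

We discuss equilibrium refinements first and computation in dynamical systems second.

**1.2.1. Refinements and stability.** The closest work is [7], whose model we use. Lemma 1 adapts the proof of its Theorem 3, and Theorem 1(iii) develops its stay-frequency argument. Hirota [10] gives sufficient payoff certificates for convergence to a PNE under replicator dynamics. Du [6] relates learnability by some myopic adjustment dynamic to the index of an equilibrium in generic games. The idea that rare deviations govern drift among tied actions appears in Binmore and Samuelson [2].

GBAs rank their mistakes by cost, much as in Myerson's proper equilibrium [14]. Our dichotomy resembles the one for trembling-hand perfection, which is a linear programming question for two players [15] and is NP-hard for three [9]. Perfection is nevertheless semialgebraic [4] and decidable. Table 1 shows the contrast.

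| Property of a given PNE | Two players | Three players |
|---|---|---|
| Limit of mean-based learning | Always | Always |
| Asymptotically stable under regularized learning [8, 16] | Exactly if strict | Exactly if strict |
| Trembling-hand perfect [9, 15] | Polynomial time | NP-hard, decidable |
| Limit of forgiving GBAs (this work) | Polynomial time | Undecidable |

*Table 1. Selection criteria for pure equilibria.*

**1.2.2. Computation in learning dynamics.** Andrade, Frongillo, and Piliouras [1] prove that replicator dynamics are Turing complete, so reachability along a specified trajectory is undecidable. Our question ranges over all priors and a whole class of algorithms. A reduction must therefore force *every* convergent trajectory to compute, although the class determines probabilities only up to constant factors.

We reduce from Hooper's immortality problem [11]. The encoding of tapes by affine maps is due to Moore [13], and Blondel et al. [3] and Kari [12] applied such maps to immortality. The game in Section 4.2 and its analysis are the new ingredients.

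## 2. Preliminaries

**Notation.** The distributions on a finite set $S$ form $\Delta(S)$. We write $x_t\lesssim y_t$ if $x_t\le Cy_t$ for some constant $C$ and all large $t$. We write $x_t\asymp y_t$ if this holds in both directions, and $x_t\gg y_t$ if $x_t/y_t\to\infty$.

**Static game setting.** A finite game has players $n\in[N]$ and payoffs $u^n$, extended multilinearly. Fix a PNE $\mathbf a_*$. The *loss* of player $n$'s action $a$ is
$$\ell_a(\mathbf a^{-n})=u^n(a_*^n,\mathbf a^{-n})-u^n(a,\mathbf a^{-n}).$$
Unless another opposing strategy is named, a *best response* is an action with $\ell_a(\mathbf a_*^{-n})=0$. A *substitute* is a best response other than $a_*^n$. Let $\mathcal S$ be the disjoint union of all players' substitutes.

**Repeated game setting.** In rounds $t=1,2,\dots$, the players independently use mixed strategies $\mathbf p_t^n$ and observe expected payoffs. Given finite priors $U_0^n$, the score, gap, and *lead* over action $a$ are
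$$U_t^n(a)=U_0^n(a)+\sum_{\tau<t}u^n(a,\mathbf p_\tau^{-n}),$$
$$\Delta_t^n(a)=\max_bU_t^n(b)-U_t^n(a),\qquad D_t^n(a)=U_t^n(a_*^n)-U_t^n(a).$$
The dynamics *converge* to $\mathbf a_*$ if $t^{-1}\sum_{\tau<t}p_\tau^n(a_*^n)\to1$ for every $n$. They converge *in the last iterate* if $p_t^n(a_*^n)\to1$ for every $n$.

### 2.1. Gap-Based Algorithms

**DEFINITION 1 (GBAs AND FORGIVENESS [7]).** A GBA has a tolerance exponent $\alpha_n\in(0,1)$ and nonincreasing sensitivities $\gamma_t^n:\mathbb R_+\to[0,1]$. Its probabilities satisfy $p_t^n(a)\asymp\gamma_t^n(\Delta_t^n(a))$. For every sequence $(\Delta_t)$,
$$\Delta_t\gg t^{\alpha_n}\ \Rightarrow\ \gamma_t^n(\Delta_t)\to0\qquad\text{(pruning)},$$
$$\Delta_t\lesssim t^{\alpha_n}\ \Rightarrow\ \gamma_t^n(\Delta_t)\asymp1\qquad\text{(exploration)}.$$
The dynamics are *forgiving* if $\sum_{\tau<t}\gamma_\tau^i(c\tau)\lesssim t^{\alpha_n}$ for all $i\ne n$ and $c>0$.

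**DEFINITION 2 (LEARNABILITY).** A PNE is *learnable* if some forgiving GBA dynamics converge to it from some priors.

For $\eta\in(0,1)$, *$\eta$-perturbed Hedge* is any rule
$$p_t^n(a)\propto\kappa_t^n(a)\exp\big(U_t^n(a)/t^\alpha\big),\qquad \kappa_t^n(a)\in[1-\eta,1+\eta],$$
whose factors $\kappa_t^n(a)$ are fixed in advance. These are forgiving GBAs with Hedge's sensitivity $e^{-\Delta/t^\alpha}$.

We use two properties shared by all GBAs, proved in Appendix A.

**LEMMA 1 (Order and leads).** *Consider any GBA dynamics.*

*(i) There is a constant $C$ such that, for large $t$, $D_t^n(a)\ge D_t^n(b)$ implies $p_t^n(a)\le Cp_t^n(b)$.*

*(ii) Suppose the dynamics converge to $\mathbf a_*$. For every $K$, the rounds in which $D_t^n(a)\ge Kt^{\alpha_n}$ for all $n$ and all $a\ne a_*^n$ have density one.*

## 3. Stay Value: An Exact Test for Two Players

By Lemma 1, convergence requires every substitute to fall behind. Forgiveness leaves only the other players' substitutes to push it there. We record these effects in a matrix.

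**DEFINITION 3 (STAY VALUE).** For substitutes $a$ of player $n$ and $b$ of player $i\ne n$, let $L(a,b)$ be the loss of $a$ when $i$ plays $b$ and all other opponents follow $\mathbf a_*$. Put $L(a,b)=0$ when $a$ and $b$ belong to the same player. The *stay value* is
$$V=\max_{x\in\Delta(\mathcal S)}\ \min_{a\in\mathcal S}\ (Lx)(a),$$
with $V=+\infty$ if $\mathcal S$ is empty.

**THEOREM 1 (Stay value and convergence).** *Let $\mathbf a_*$ be a PNE of a finite game.*

*(i) If $V>0$, then for any tolerance exponents some forgiving GBA dynamics converge to $\mathbf a_*$ in the last iterate.*

*(ii) If $V<0$, no forgiving GBA dynamics converge to $\mathbf a_*$ in the last iterate.*

*(iii) If $\mathbf a_*$ is learnable, a single joint distribution over profiles of best responses gives every substitute positive expected loss.*

*Proof overview.* For (i), the players use their substitutes with slowly vanishing probabilities, in proportions $x$ with $Lx>0$. For (iii), forgiveness lets us remove all other deviations from the history without erasing the leads. For (ii), simultaneous deviations are eventually negligible, so a weighted sum of the remaining leads stops growing. Appendix A gives the details.

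A game is *polymatrix* if each payoff is a sum of terms involving one opponent at a time. Every two-player game is polymatrix.

**COROLLARY 1 (Exact test).** *In a polymatrix game, $\mathbf a_*$ is learnable if and only if $V>0$. With two players, learnability fails exactly when some mixture of one player's substitutes does at least as well as that player's equilibrium action against every best response of the opponent.*

*Proof.* Losses are additive across opponents and vanish at $\mathbf a_*$. The expected losses in Theorem 1(iii) therefore equal $Lx$, where $x$ lists the marginal probabilities of the substitutes. Hence learnability implies $V>0$, and Theorem 1(i) gives the converse. With two players, the system $x\ge0$, $Lx>0$ splits into one system per player. The minimax theorem applied to each gives the second statement. $\square$

**Example: two cases left open by the earlier test.** In the game of [7, Proposition 14], each player has one substitute, which loses $1$ against the other's. Thus $V=1/2$ and the equilibrium is learnable.

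Suppose instead that each player has two substitutes, with loss matrix $\left(\begin{smallmatrix}1&-2\\-2&1\end{smallmatrix}\right)$ against the opponent's. Each substitute is punished by some best response, so [7, Theorem 4] does not apply. Their even mixture is never punished, so the equilibrium is not learnable.

## 4. Three Players: No Exact Test Exists

With three players and $V=0$, an action can be punished only when two opponents deviate together. Such events are much rarer than single deviations. Convergence may then require some substitutes to be played far less often than others, which Lemma 1(i) permits only when their leads are ordered correctly. We use these order constraints to enforce a computation.

### 4.1. Piecewise Affine Systems

**DEFINITION 4 (IMMORTALITY).** A *piecewise affine system* consists of disjoint compact boxes $B_1,\dots,B_m\subset\mathbb R^d$ and a partial map $f(z)=F_kz+f_k$ for $z\in B_k$. It is *immortal* if $f$ can be iterated forever from some point, and *mortal* otherwise.

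**LEMMA 2 (After [3, 11, 12]).** *Immortality is undecidable for systems with rational data.*

Appendix B.1 derives this version from Hooper's theorem. Our reduction is the following.

**THEOREM 2 (Convergence is immortality).** *For every piecewise affine system $f$ and $\eta\in(0,1)$, there is a three-player game with a PNE $\mathbf a_*$ such that:*

*(i) If $f$ is immortal, then for every $\alpha\in(0,1)$ some $\eta$-perturbed Hedge dynamics converge to $\mathbf a_*$ in the last iterate.*

*(ii) If $f$ is mortal, then no GBA dynamics converge to $\mathbf a_*$, whatever their priors, sensitivities, and tolerance exponents.*

*If $f$ and $\eta$ are rational, the payoffs are rational and computable from them.*

### 4.2. The Game

Write $X=(w,r)\in\mathbb R\times\mathbb R^d$. When $w>0$, this vector stores the point $r/w$ at *scale* $w$. Let $C_k$ be the cone of pairs $(X,X')$ satisfying
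$$w\ge0,\qquad r\in wB_k,\qquad w'=2w,\qquad r'=2(F_kr+wf_k).\tag{1}$$
A nonzero pair in $C_k$ stores a point and its image, the latter at twice the scale. Express (1) as $3+4d$ linear inequalities $\psi(X,X')\le0$, for $\psi\in\Psi_k$, with each equation contributing two. The *violation* $\nu_k=\max_{\psi\in\Psi_k}\psi$ is convex, positively homogeneous, and nonnegative. It vanishes exactly on $C_k$.

Number the players modulo 3. Player $n$ has a *register*
$$R^n=(X^n,\lambda^n,\mu^n)\in\mathbb R^{1+d}\times\mathbb R^m\times\mathbb R^m$$
and three scalar counters $\Gamma^n,H^n,W^n$. The actions in Table 2 change these quantities as follows.

- Player $n$'s move $(k,c,\pm)$ adds $\pm1$ to coordinate $c$ of $R^n$.
- $W^n$ increases by one when player $n$ signals or moves.
- $H^n$ increases by one when player $n$ plays an alarm.
- $\Gamma^n$ increases by one when *both opponents* of player $n$ signal.

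Put $\sigma_k^n=\lambda_k^{n+1}+\mu_k^{n+2}$.

| Action of player $n$ | Lead expression |
|---|---|
| Rest | $0$ |
| Signal | $\Gamma^n$ |
| Move $(k,c,\pm)$, for each $k\in[m]$ and register coordinate $c$ | $\Gamma^n+\sigma_k^n$ |
| Alarm $(k,\psi)$, for each $k\in[m]$ and $\psi\in\Psi_k$ | $3\Gamma^n+\sigma_k^n-\psi(X^{n+1},X^{n+2})$ |
| Alarm audit | $2\Gamma^n-H^{n+1}$ |
| Work audit $(i,j)$, for $i,j\ne n$, possibly equal | $\Gamma^n+Kw^i-W^j$ |

*Table 2. Actions and their lead expressions.*

To define $K$, let $A$ be the number of actions per player. Let $Z\ge1$ bound the absolute coordinates of the boxes, and let $\Lambda$ be at least $Z$ times the largest $\ell_1$-norm of a form $\psi$. Set
$$K=16A(\Lambda/\eta+1).$$

**Payoffs.** The payoff of an action is minus the change that the opponents' actions cause in its lead expression. No expression depends on the player's own actions, so this defines a normal-form game. When everyone rests, all changes are zero. Thus resting is a PNE $\mathbf a_*$, and every other action is a substitute.

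In repeated play, we update the counters by their expected increments. Each $D_t^n(a)$ then equals its expression in Table 2 plus a constant set by the priors. The signal has a zero row in $L$ and the audits have zero columns, so $V=0$.

*Proof overview for Theorem 2.* Given an infinite orbit $(z_s)$, the players take turns writing $2^s(1,z_s)$ into their registers. A player writes by slightly unbalancing opposite moves. The coordinates $\lambda,\mu$ keep the alarms rare and the next writer's moves available.

For the converse, the audits force $\Gamma$ and $H$ to be negligible relative to the scales $w$. If the opponents' registers violate (1) substantially for every $k$, each move is outscored by an alarm. Lemma 1(i) then charges all movement to $H$. In the scaling limit, a player can therefore change its register only while the other two store a point and its image. If $f$ is mortal, a conserved quantity prevents all three scales from becoming positive. Appendices B.2 and B.3 give the full proof.

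### 4.3. Consequences

**THEOREM 3 (Undecidability).** *No algorithm decides whether a given PNE of a three-player game with rational payoffs is learnable. For any fixed $\eta\in(0,1)$, the same holds for every class of GBA dynamics containing $\eta$-perturbed Hedge, under either notion of convergence.*

*Proof.* Decrease $\eta$ to a rational number. By Theorem 2, each such algorithm would decide immortality, contrary to Lemma 2. $\square$

Undecidability alone leaves room for a different static formula at each game size. The next result excludes this as well.

**COROLLARY 2 (No semialgebraic description).** *The set of $45\times45\times45$ games in which a specified profile is a learnable PNE is not semialgebraic.*

*Proof.* For $0<h<1/4<\varphi<1/2$, define
$$f(z)=z+\varphi\ \text{ on }[0,1-\varphi-h],\qquad f(z)=z+\varphi-1\ \text{ on }[1-\varphi,1-h].$$
This system is immortal exactly when some orbit of the circle rotation by $\varphi$ avoids the arc $(1-h,1)$. That happens exactly when $\varphi$ is rational with reduced denominator at most $1/h$.

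Here $d=1$ and $m=2$. Each player has 24 moves, 14 alarms, 5 audits, the signal, and rest. Fix $\eta$ and one $\Lambda$ valid for all parameters, so that the payoffs are affine in $(\varphi,h)$.

If the stated set were semialgebraic, Theorem 2 would make the set of immortal parameters semialgebraic. By the Tarski–Seidenberg theorem, so would be its projection onto $\varphi$. That projection is $\mathbb Q\cap(1/4,1/2)$, which is not a finite union of points and intervals. $\square$

Thus no finite formula built from polynomial inequalities and quantifiers over real variables, such as beliefs or trembles, defines learnability.

## 5. Extensions and Additional Considerations

**Dropping forgiveness.** Without forgiveness, strictly suboptimal actions can also punish substitutes.

**PROPOSITION 1 (Limits of arbitrary GBAs).** *A PNE of a two-player game is a limit of some GBA dynamics if and only if each equilibrium action is the unique best response to some mixed strategy of the opponent.*

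The proof is in Appendix A. It suffices to find a strategy against which every substitute has positive loss, since mixing it with enough weight on the opponent's equilibrium action handles the remaining actions.

**Uniform-price auctions.** Theorem 5 of [7] excludes positive-revenue PNE limits of forgiving GBAs when values are generic and every bidder can guarantee itself a unit. Consider two units sold at the highest rejected bid, with integer bids strictly below values and ties won by bidder 1. The values $(5/2,4/3)$ and $(7/3,9/4)$ meet both hypotheses. The profile in which both bid $(2,1)$ is a PNE with price 1.

Bidder 2's only substitute is $(2,0)$, which has loss $9/4$ against $(0,0)$. Bidder 1's substitutes are $(2,0)$, $(1,1)$, and $(1,0)$. Their losses are $0,\frac12,\frac12$ against $(2,2)$ and $\frac13,0,\frac13$ against $(1,1)$, so an even mixture punishes all three. By Proposition 1, some GBA dynamics converge to this PNE. Forgiveness therefore cannot be dropped from that theorem.

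**Limitations.** Theorem 3 uses the freedom to perturb weights, and it does not settle the question for unperturbed Hedge. The games in Section 4 are constructed for the reduction and are not auctions. Our characterizations concern pure equilibria under expected feedback.

## 6. Conclusion

With two players, the substitute test of [7] becomes exact for pure equilibria once mixtures of substitutes are allowed. With three, simultaneous deviations and the ordering of gaps can force every convergent trajectory to carry out a computation, and no algorithm or semialgebraic solution concept identifies the limits. An exact selection theory for markets with more than two bidders must therefore use the structure of the market or restrict the algorithms further.

## References

[1] Andrade GP, Frongillo R, Piliouras G (2023) No-regret learning in games is Turing complete. *ACM Conference on Economics and Computation*.

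[2] Binmore K, Samuelson L (1999) Evolutionary drift and equilibrium selection. *Review of Economic Studies* 66(2):363–393.

[3] Blondel VD, Bournez O, Koiran P, Papadimitriou CH, Tsitsiklis JN (2001) Deciding stability and mortality of piecewise affine dynamical systems. *Theoretical Computer Science* 255:687–696.

[4] Blume LE, Zame WR (1994) The algebraic geometry of perfect and sequential equilibrium. *Econometrica* 62(4):783–794.

[5] Braverman M, Mao J, Schneider J, Weinberg SM (2018) Selling to a no-regret buyer. *ACM Conference on Economics and Computation*.

[6] Du S (2026) A note on learnable Nash equilibrium. arXiv:2606.22701.

[7] Galgana R, Golrezaei N, Teng Y (2026) Gap-based learning in multi-unit markets. Manuscript.

[8] Giannou A, Vlatakis-Gkaragkounis EV, Mertikopoulos P (2021) Survival of the strictest: Stable and unstable equilibria under regularized learning with partial information. *Conference on Learning Theory*.

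[9] Hansen KA, Miltersen PB, Sørensen TB (2010) The computational complexity of trembling hand perfection and other equilibrium refinements. *Symposium on Algorithmic Game Theory*.

[10] Hirota D (2026) Payoff-based certificates for convergence to pure Nash equilibria under replicator dynamics. arXiv:2611.20407.

[11] Hooper PK (1966) The undecidability of the Turing machine immortality problem. *Journal of Symbolic Logic* 31(2):219–234.

[12] Kari J (2008) On the undecidability of the tiling problem. *SOFSEM 2008*.

[13] Moore C (1990) Unpredictability and undecidability in dynamical systems. *Physical Review Letters* 64(20):2354–2357.

[14] Myerson RB (1978) Refinements of the Nash equilibrium concept. *International Journal of Game Theory* 7(2):73–80.

[15] van Damme E (1991) *Stability and Perfection of Nash Equilibria*, 2nd ed. (Springer).

[16] Vlatakis-Gkaragkounis EV, Flokas L, Lianeas T, Mertikopoulos P, Piliouras G (2020) No-regret learning and mixed Nash equilibria: They do not mix. *Advances in Neural Information Processing Systems* 33.

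## Appendix. Proofs and Additional Details

## A. Stay-Value Proofs

### A.1. Proof of Lemma 1

Leads and gaps order a player's actions identically. Part (i) therefore follows from monotonicity of $\gamma_t^n$ and $p_t^n\asymp\gamma_t^n$.

For (ii), fix a player and drop its index. There is $K_1$ such that, for large $t$, $p_t(a_*)\ge1/2$ implies $\Delta_t(a_*)\le K_1t^\alpha$. Otherwise $\gamma_{t_k}(kt_k^\alpha)$ would stay bounded away from zero along some increasing sequence $(t_k)$. The sequence equal to $kt_k^\alpha$ at $t_k$ and to $t$ elsewhere would then violate pruning.

By exploration and monotonicity, there is $c\in(0,1/2)$ such that, for large $t$, $\Delta_t(a)\le(K+K_1)t^\alpha$ implies $p_t(a)\ge c$. Convergence gives $p_t(a_*)>1-c$ on a set of density one. On all large rounds in that set, every $a\ne a_*$ satisfies
$$D_t(a)=\Delta_t(a)-\Delta_t(a_*)\ge Kt^\alpha.$$
Intersect these sets over the players. $\square$

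### A.2. Proof of Theorem 1

*Step 1: a convergent path when $V>0$.* By continuity, some fully supported $x\in\Delta(\mathcal S)$ has $Lx>0$. (If $\mathcal S$ is empty, no $x$ is needed.) Choose $\delta\in(\max_n\alpha_n,1)$ and put $\varepsilon_t=t^{\delta-1}$. Play each substitute $a$ with probability $\varepsilon_tx(a)$, and put the remaining probability on the equilibrium action.

The expected loss of a substitute $a$ is $\varepsilon_t(Lx)(a)+O(\varepsilon_t^2)$, so $D_t^n(a)\asymp t^\delta$. The lead over an action that is not a best response is of order $t$. Hence $a_*^n$ eventually has the highest score, and gaps equal leads.

*Step 2: GBAs generate this path.* Define
$$\gamma_t^n(\Delta)=\max\{e^{-\Delta/t^{\alpha_n}},\varepsilon_t\}\cdot\mathbf 1\{\Delta\le t^{(1+\delta)/2}\}.\tag{2}$$
This sensitivity is nonincreasing and satisfies pruning and exploration. It eventually vanishes on linear gaps, so it is forgiving. Along our path it eventually equals $1$ on $a_*^n$, $\varepsilon_t$ on substitutes, and $0$ on all other actions.

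For large $t$, the path therefore has the form $p_t^n(a)\propto\kappa_t^n(a)\gamma_t^n(\Delta_t^n(a))$, with factors bounded above and away from zero. Use this formula after every history, and play the prescribed strategies in the finitely many earlier rounds. The resulting rules are GBAs, which proves (i).

*Step 3: removing suboptimal actions.* Suppose forgiving dynamics converge to $\mathbf a_*$. An action of player $i$ that is not a best response has a linearly growing gap. By forgiveness, its cumulative probability is $O(t^{\alpha_n})$ for every $n\ne i$.

Let $\tilde{\mathbf p}_t^i$ transfer the probability of these actions to $a_*^i$. For a substitute $a$ of player $n$,
$$\tilde D_t(a):=\sum_{\tau<t}\ell_a(\tilde{\mathbf p}_\tau^{-n})=D_t^n(a)+O(t^{\alpha_n}).$$
By Lemma 1(ii), all $\tilde D_t(a)$ tend to infinity along one sequence of rounds. At a large such round, the empirical joint distribution of $\tilde{\mathbf p}$ proves (iii).

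*Step 4: negative stay value.* By the minimax theorem, some $y\in\Delta(\mathcal S)$ has every entry of $y^\top L$ at most $V$. Let $x_t$ list the round-$t$ probabilities of all substitutes. Then
$$\sum_ay(a)\big(\tilde D_{t+1}(a)-\tilde D_t(a)\big)\le V\|x_t\|_1+O(\|x_t\|_1^2).$$
If $V<0$ and $x_t\to0$, the right side is eventually nonpositive. This contradicts Step 3 and proves (ii). $\square$

### A.3. Proof of Proposition 1

Under convergence, Lemma 1(ii) gives a round at which every lead exceeds its initial value. Each equilibrium action is then the unique best response to the opponent's empirical strategy.

Conversely, perturb the given mixed strategies $y^n$ to have full support, and play $(1-\varepsilon_t)a_*^n+\varepsilon_ty^n$, with $\varepsilon_t$ as above. Every other action has probability $\asymp\varepsilon_t$ and gap $\gtrsim t^\delta$. The construction in Step 2, with the indicator in (2) removed, realizes this path by GBAs. $\square$

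## B. Undecidability Proofs

### B.1. Proof of Lemma 2

Hooper [11] proved that it is undecidable whether a deterministic Turing machine has a state and a two-sided infinite tape from which it never halts.

Take a machine with symbols $0,\dots,b-1$ and integer states. The maps $u\mapsto(2c+u)/(2b)$ send $[0,1]$ onto disjoint closed intervals $J_c$. If $u\in J_c$, define its *word* to be $c$ followed by the word of $2bu-2c$. Otherwise its word is empty. Every infinite word occurs, and prepending or deleting a known first symbol is a rational affine operation.

Represent a configuration by $(q,u,u')$. The word of $u$ is the tape left of the head, read outward, and the word of $u'$ starts at the head. For each non-halting pair $(q,c')$ and each symbol $c$, one machine step is an affine map on the box $\{q\}\times J_c\times J_{c'}$. These boxes are disjoint.

An infinite run gives an infinite orbit. Conversely, given an infinite orbit, extend its two initial words arbitrarily if they are finite. By induction, the words along the orbit remain nonempty prefixes of the two half-tapes, and the states agree. The machine therefore never halts. $\square$

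### B.2. Proof of Theorem 2(i)

Fix an infinite orbit $z_0,z_1,\dots$ and write $X_s=2^s(1,z_s)$. We may start the counters at any values, by choosing priors that make the initial leads equal the expressions in Table 2.

*Step 1: the signal rate.* Define
$$x_t=e^{-\Gamma_t/t^\alpha},\qquad\Gamma_{t+1}=\Gamma_t+x_t^2,\qquad\Gamma_1>0.$$
Put $\zeta_t=\Gamma_t/t^\alpha$. For $t\ge2$, summing over $t/2\le\tau<t$ gives $\Gamma_t\ge(t/3)e^{-4\zeta_t}$. Thus $\zeta_te^{4\zeta_t}\ge t^{1-\alpha}/3$, and $x_t\to0$ uniformly in $\Gamma_1$. Choose $\Gamma_1$ so large that $x_t\le\eta/A$ for all $t$. Since $\Gamma_t\to\infty$, we also have $\sum_tx_t=\infty$.

Start every $\Gamma^n$ at $\Gamma_1$, and every $H^n$ and $W^n$ at zero.

*Step 2: the register path.* We proceed in stages $s=3,4,\dots$. At the start of stage $s$, the *writer* $n\equiv s\pmod 3$ holds $X_{s-3}$, and players $n+1$ and $n+2$ hold $X_{s-2}$ and $X_{s-1}$. In addition,
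$$\sigma_k^i=\nu_k(X^{i+1},X^{i+2})\qquad\text{for all }i,k.\tag{3}$$
Initialize the registers so that this holds at $s=3$.

During stage $s$, only $R^n$ changes. It follows a segment that ends with $X^n=X_s$ and with $\lambda^n,\mu^n$ chosen to restore (3). This is possible because $\lambda^n$ controls $\sigma^{n+2}$ and $\mu^n$ controls $\sigma^{n+1}$, while neither side of (3) changes for $i=n$. The violations at both endpoints lie in $[0,\Lambda2^s]$, and $\Lambda\ge2Z$. The segment therefore has $\ell_\infty$-length at most $\Lambda2^s$.

By convexity, along the whole segment,
$$\sigma_k^i\ge\nu_k(X^{i+1},X^{i+2})\ge0.\tag{4}$$
For the index $k(s)$ with $z_{s-2}\in B_{k(s)}$, we have $\sigma_{k(s)}^n=0$ throughout the stage.

*Step 3: the strategies.* Give each substitute $a$ probability $e^{-D_t(a)/t^\alpha}$, and give rest the remainder, with one modification.

Let $e_t$ be the next displacement along the segment. Its $\ell_\infty$-length is $\eta x_t$, or the remaining distance if that is smaller. The writer's moves $(k(s),c,\pm)$ have unmodified probability $x_t$. Replace these probabilities by $x_t\pm e_t(c)/2$.

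All other pairs of opposite moves have equal leads and cancel, so the registers follow Step 2. Every player signals with probability $x_t$, so $\Gamma_t^n=\Gamma_t$. Each stage ends because $\sum_tx_t=\infty$, and the sum of $x_t$ over stage $s$ is at most $\Lambda2^s/\eta+1$.

*Step 4: every lead over a substitute is at least $\Gamma_t$.* We argue by induction on $t$. For signals and moves, the claim follows from Table 2 and (4). For alarms, (4) gives the stronger bound $3\Gamma_t$. Hence
$$H_t^j\le\sum_{\tau<t}Ax_\tau^3\le\sum_{\tau<t}x_\tau^2\le\Gamma_t,$$
which handles the alarm audit. During stage $s$, every scale satisfies $w^i\ge2^{s-3}$. Therefore
$$W_t^j\le A\sum_{\tau<t}x_\tau\le A(\Lambda/\eta+1)2^{s+1}=K2^{s-3}\le Kw_t^i,$$
which handles the work audits.

Each player's substitutes thus have total probability at most $Ax_t\le\eta$, so the strategies are well defined. The ratio of each action's probability to $e^{-D_t(a)/t^\alpha}$ lies in $[1-\eta,1+\eta]$, including for rest. Taking these ratios as the factors $\kappa_t^n(a)$ shows that the path is $\eta$-perturbed Hedge. Since $x_t\to0$, it converges in the last iterate. $\square$

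### B.3. Proof of Theorem 2(ii)

Suppose $f$ is mortal and some GBA dynamics converge to $\mathbf a_*$. Start all counters at zero, so that the leads equal the expressions in Table 2 up to constants. Write $W_t=W_t^1+W_t^2+W_t^3$ and $\nu=\min_k\nu_k$.

*Step 1: $\Gamma$ is negligible.* For every $K'$ and all large $t$, Lemma 1(ii) gives a round $\tau\in[t/2,t]$ at which the lead over the signal is at least $K'\tau^{\alpha_n}$. Since $\Gamma^n$ is nondecreasing, $\Gamma_t^n\gg t^{\alpha_n}$. Gaps are at least leads, so pruning sends every signal probability to zero.

The increment of $\Gamma^n$ is a product of two signal probabilities, each of which is counted in $W$. Consequently
$$W_t\to\infty,\qquad\Gamma_t^n=o(W_t).\tag{5}$$

*Step 2: the audits.* By Lemma 1(ii), all leads are nonnegative along a sequence of horizons $T\to\infty$. Every ordered pair $(i,j)$ appears in some player's work audit. Along this sequence, the audits and (5) give
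$$H_T^n=o(W_T),\qquad w_T^n\ge\frac{W_T}{3K}-O(1)\qquad\text{for all }n.\tag{6}$$

*Step 3: alarms pay for illegal movement.* Choose $c_0$ larger than all differences between priors. Suppose that $t\le T$ and
$$\nu(X_t^{n+1},X_t^{n+2})\ge2\Gamma_T^n+c_0.\tag{7}$$
For each $k$, Table 2 then shows that the lead over some alarm $(k,\psi)$ is at most the lead over every move $(k,c,\pm)$. By Lemma 1(i), outside a fixed finite set of rounds,
$$\|R_{t+1}^n-R_t^n\|_1\le C'(H_{t+1}^n-H_t^n)$$
for a constant $C'$. By (6), the total variation of $R^n$ over rounds $t<T$ satisfying (7) is $o(W_T)$.

*Step 4: the scaling limit.* Let $R_t$ collect all three registers. Define a path on $[0,1]$ that takes the value $R_t/W_T$ at time $W_t/W_T$, and interpolate linearly. Since $\|R_{t+1}-R_t\|_1\le W_{t+1}-W_t\le3$, the path is well defined and 1-Lipschitz, and its mesh tends to zero. By the Arzelà–Ascoli theorem, a subsequence converges uniformly. Denote the $X$-components of the limit by $X^n(s)=(w^n(s),r^n(s))$. By (6),
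$$X^n(0)=0,\qquad w^n(1)>0\qquad\text{for all }n.\tag{8}$$

Call player $n$ *free* at time $s$ if $\nu(X^{n+1}(s),X^{n+2}(s))=0$, and *locked* otherwise. If $n$ is locked at $s$, the violation is bounded away from zero near $s$. By homogeneity and (5), the corresponding rounds satisfy (7) for large $T$. Step 3 therefore gives the following property:

> A player who is locked at $s$ is locked, with $X^n$ constant, on a neighborhood of $s$.

Some player is free at every time. Indeed, the set of times at which all are locked is relatively open. All $X^n$ are constant on each of its components, so each component contains its endpoints. The set is thus empty or equal to $[0,1]$, and it omits $0$.

*Step 5: a conserved quantity.* Let $\operatorname{life}(z)$ be the number of times $f$ can be applied from $z$. The sets $\{z:\operatorname{life}(z)\ge j\}$, $j\ge1$, are compact and nested, because $f$ is continuous on its compact domain. Their intersection is empty by mortality. Hence $\operatorname{life}\le J$ for some finite $J$. Define
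$$\Phi(w,r)=\begin{cases}w\,2^{\operatorname{life}(r/w)},&w>0,\\0,&w\le0.\end{cases}$$
If $(X,X')\in C_k$, then $\Phi(X)=\Phi(X')$: either both vectors vanish, or the scale doubles while the lifetime falls by one.

At time $s$, choose a free player and let $I(s)$ be the common value of $\Phi$ on its two opponents. Any two pairs of players intersect, so the choice does not matter. There are two cases.

- If some player $n$ is locked at $s$, it is an opponent of every free player near $s$. There $I=\Phi(X^n)$, which is constant.
- If all three players are free at $s$, then $w^{n+2}=2w^{n+1}$ for every $n$. All scales vanish, so $I(s)=0$. The bound $0\le I\le2^J\max_n|w^n|$ shows that $I$ is continuous at $s$.

Thus $I$ is continuous on $[0,1]$ and locally constant wherever it is positive. Since $I(0)=0$, it vanishes identically. But (8) gives $I(1)>0$, a contradiction. $\square$
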